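# Sharp Approximation Thresholds for Proximity Function Minimization with Smooth Bregman Distances on a Compact Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inconsistent convex feasibility problem can be treated by minimizing a proximity function, the sum of the Bregman distances to the individual sets. The multiprojection algorithms of Byrne and Censor do this when the distances are jointly convex. We determine what can be achieved without that hypothesis. We assume that each distance is a sum over pixels, generated by a $C^2$ function with positive definite Hessian, and that pixel values lie in a fixed convex body inside its zone.

For a scalar function $g$ the answer is the number $\rho=\max \hat h/h$, where $h=1/g''$ and $\hat h$ is the least concave majorant of $h$. The multiprojection algorithm, run with $1/\hat h$ in place of $g''$, comes within the factor $\rho$ of the global minimum, up to an error $O(1/k)$. Approximating the minimum within any smaller factor is NP-hard, even for two polytopes. For general convex sets it requires, unconditionally, exponentially many convex minimizations over the individual sets. We also find the threshold for vector-valued pixels and, up to an arbitrarily small error per pixel, for every prescribed family of different distances. For the Itakura–Saito and LogDet distances with values or eigenvalues in $[a,b]$, the threshold is the Kantorovich constant $(a+b)^2/(4ab)$.

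## 1 Introduction

Let $C_1,\dots,C_I$ be closed convex sets that express constraints on an unknown image $x=(x_1,\dots,x_J)$. Noisy data often leave these sets without a common point, and one then seeks an image that is as close as possible to all of them; see the review [9].

We measure closeness by Bregman distances. Let $K\subset R^d$ be a compact convex set with nonempty interior, the *range* of a pixel. Throughout, a *Bregman function* is a function $f$ that is $C^2$, with positive definite Hessian, on an open convex *zone* containing $K$. Its distance is

$$D_f(p,q)\triangleq f(p)-f(q)-\langle\nabla f(q),p-q\rangle .\tag{1.1}$$

The case $d=1$ gives the usual separable distances on images.

Each set has its own Bregman function $f_i$. In the *first-variable* problem we put $\Theta_i(p,q)=D_{f_i}(p,q)$ for all $i$, and in the *second-variable* problem we put $\Theta_i(p,q)=D_{f_i}(q,p)$. Statements apply to both problems unless we say otherwise. Given nonempty closed convex sets $C_i,\Omega\subseteq K^J$, let $\mathcal C=\prod_iC_i$ and

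$$G(z,x)\triangleq\sum_{i=1}^I\sum_{j=1}^J\Theta_i(z_{ij},x_j),\qquad F(x)\triangleq\min_{z\in\mathcal C}G(z,x),\qquad F^*\triangleq\min_{x\in\Omega}F(x).\tag{1.2}$$

The function $F$ is the *proximity function*.

Byrne and Censor [7] showed that simultaneous projections minimize $F$ if all the distances are jointly convex. Bauschke, Combettes and Noll [4] developed this approach further under the same hypothesis. By a theorem of Bauschke and Borwein [3], joint convexity means that $(\nabla^2f)^{-1}$ is concave. This excludes Burg's entropy, the log-determinant, the exponential and the powers above two. Without joint convexity $F$ need not be convex (see Censor and Dey [8]), and convergence results for nonconvex alternating projections, such as those of Noll [16], do not give global optimality.

It is therefore natural to ask whether joint convexity is needed only by the known methods or by the problem itself, and how much is lost when it fails. Both questions are answered by the *convexity defect*

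$$\rho(f)\triangleq\sup_{\lambda\ne0,\;X}\frac{\mathbb E\,h_\lambda(X)}{h_\lambda(\mathbb EX)},\qquad h_\lambda(x)\triangleq\langle\lambda,\nabla^2f(x)^{-1}\lambda\rangle ,\tag{1.3}$$

where $X$ runs over the random vectors with finitely many values in $K$. With $K$ and the Bregman functions fixed, and $J$ arbitrary, we prove the following.

(1) For rational polytopes, $F^*$ can be approximated in polynomial time within every factor above $\max_i\rho(f_i)$. For $d=1$ and arbitrary convex sets, the algorithm of [7] attains this factor in the limit after an explicit change of distances (Theorems 4.1 and 4.2).

(2) Every factor below $\rho(f)$ is NP-hard, already for two polytopes sharing the function $f$, and also for systems of hyperplanes when $K$ is a rational interval. Methods that access the sets only through convex minimizations need exponentially many of them (Theorems 4.3–4.5).

(3) For a prescribed family $f_1,\dots,f_I$ and $\Omega=K^J$ there is a dichotomy. Either the unmodified algorithm reaches $F^*$ for all sets in the interior of $K^J$, or some factor above one is NP-hard. The first alternative can occur without joint convexity (Theorem 4.6 and Example 6.4).

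(4) For a single scalar $C^3$ function we compute the exact worst-case factor of the unmodified first-variable algorithm. It can be much larger than $\rho$ (Theorem 5.1).

Our tools include Pierra's product space [17], the alternating minimization theory of Csiszár and Tusnády [10], and the hardness of Label Cover [2, 18]. Two-prover games were applied to continuous optimization by Bellare and Rogaway [5], and our encoding of labels is related to that of Guruswami et al. [12]. Hiding a random point from an oracle is familiar from the approximation of radii [6]. Running a local method on an altered objective is the idea of non-oblivious local search [13]. Comparison with a quadratic distance, used for clustering in [1], would give here the factor $\max g''/\min g''$ for a scalar function $g$.

## 2 The convexity defect and the product space formulation

Write $Q(x,v)=\langle v,\nabla^2f(x)v\rangle$. Taylor's formula gives

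$$D_f(p,q)=\int_0^1(1-\tau)\,Q\big(q+\tau(p-q),\,p-q\big)\,d\tau .\tag{2.1}$$

By compactness, $D_f(p,q)$ lies between two positive multiples of $\|p-q\|^2$ on $K\times K$, and $1\le\rho(f)<\infty$.

**Lemma 2.1** *For every $r>\rho(f)$ there is a convex function $\tilde D$ on $K\times K$ with $\tilde D\le D_f\le r\tilde D$. It can be chosen as a finite sum of finite maxima of quotients, each being the square of a linear function divided by a positive affine function, with rational coefficients.*

**Proof:** Fix $r'$ with $\rho(f)<r'<r$. Call $(\lambda,\ell)$ *admissible* if $\ell$ is affine and $\ell>h_\lambda$ on $K$. For such a pair, $\langle\lambda,v\rangle^2/\ell(x)$ is convex in $(x,v)$. It is at most $Q(x,v)$, by the Cauchy–Schwarz inequality

$$\langle\lambda,v\rangle^2\le h_\lambda(x)Q(x,v).\tag{2.2}$$

Given $x_0\in K$ and a unit vector $v_0$, take $\lambda=\nabla^2f(x_0)v_0$, which gives equality in (2.2). By (1.3), the point $(x_0,r'h_\lambda(x_0))$ lies strictly above the convex hull of the graph of $h_\lambda$ over $K$, which is compact. Strict separation yields an admissible pair with $\ell(x_0)<r'h_\lambda(x_0)$, so that

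$$Q(x_0,v_0)<r'\langle\lambda,v_0\rangle^2/\ell(x_0).$$

These strict inequalities survive a small perturbation that makes $\lambda$ and $\ell$ rational, and the last one holds near $(x_0,v_0)$. By compactness and homogeneity in $v$, the maximum $\tilde Q$ of finitely many such quotients satisfies $\tilde Q\le Q\le r'\tilde Q$ on $K\times R^d$.

Choose a rational $\epsilon>0$ with $(1+\epsilon)^2r'\le r$. For large $N$, the factor $Q$ in (2.1) varies by a ratio of at most $1+\epsilon$ on each interval $[(k-1)/N,k/N]$, uniformly in $p\neq q$. Let $\omega_k$ be the integral of $1-\tau$ over that interval. Then

$$\tilde D(p,q)=\frac1{1+\epsilon}\sum_{k=1}^N\omega_k\,\tilde Q\Big(q+\frac kN(p-q),\,p-q\Big)$$

has the required properties. ∎

When $\Omega=K^J$ we can eliminate $x$ one pixel at a time. For $I\ge2$ define the *reduced distance* on $K^I$ by

$$c(\zeta)\triangleq\min_{\xi\in K}\sum_{i=1}^I\Theta_i(\zeta_i,\xi).\tag{2.3}$$

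It is continuous and nonnegative, and it vanishes exactly when all the $\zeta_i$ agree. With $z_{\cdot j}=(z_{1j},\dots,z_{Ij})$ we have

$$F^*=\min_{z\in\mathcal C}\sum_{j=1}^Jc(z_{\cdot j}).\tag{2.4}$$

Let $\gamma$ be the least constant such that $c(\mathbb EZ)\le\gamma\,\mathbb Ec(Z)$ for every finitely-valued random vector $Z$ in $K^I$. Then $\gamma\ge1$, with equality exactly when $c$ is convex.

**Proposition 2.1** *We have $\gamma\le\max_i\rho(f_i)$. If two of the $f_i$ are equal to $f$, then $\gamma\ge\rho(f)$.*

**Proof:** Let $r>\max_i\rho(f_i)$. Using the functions of Lemma 2.1 in (2.3) gives a convex $\tilde c$ with $\tilde c\le c\le r\tilde c$. Hence $c(\mathbb EZ)\le r\,\mathbb E\tilde c(Z)\le r\,\mathbb Ec(Z)$, which proves the first claim.

Now let $f_1=f_2=f$. For $x\in\operatorname{int}K$ and $v\in R^d$ we claim that

$$c(x+\epsilon v,\,x-\epsilon v,\,x,\dots,x)=\epsilon^2Q(x,v)+o(\epsilon^2).\tag{2.5}$$

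The quadratic bounds on the distances show that a minimizing $\xi$ equals $x+u$ with $u=O(\epsilon)$. By (2.1), the first two terms of (2.3) then sum to $\epsilon^2Q(x,v)+Q(x,u)+o(\epsilon^2)$. The remaining terms are nonnegative and vanish at $u=0$. This proves (2.5).

Take $\lambda\neq0$ and a finitely-valued $X$ in $\operatorname{int}K$. Put

$$V=\nabla^2f(X)^{-1}\lambda,\qquad Z=(X+\epsilon V,\,X-\epsilon V,\,X,\dots,X).$$

Since $Q(X,V)=\langle\lambda,V\rangle=h_\lambda(X)$, relations (2.5) and (2.2) give, as $\epsilon\to0$,

$$\frac{\mathbb Ec(Z)}{\epsilon^2}\to\mathbb Eh_\lambda(X),\qquad \frac{c(\mathbb EZ)}{\epsilon^2}\to Q(\mathbb EX,\mathbb EV)\ge\frac{(\mathbb Eh_\lambda(X))^2}{h_\lambda(\mathbb EX)} .$$

Thus $\gamma\ge\mathbb Eh_\lambda(X)/h_\lambda(\mathbb EX)$. By continuity, restricting $X$ to $\operatorname{int}K$ does not change the supremum in (1.3). ∎

**Corollary 2.1** *The defect $\rho(f)$ is the infimum of those $r$ for which some convex $\tilde D$ satisfies $\tilde D\le D_f\le r\tilde D$ on $K\times K$. In particular, $\rho(f)=1$ if and only if $D_f$ is jointly convex there.*

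**Proof:** Take $I=2$ and $f_1=f_2=f$. Any such $\tilde D$ gives $\gamma\le r$, as above, and so $\rho(f)\le r$. The converse is Lemma 2.1. If $\rho(f)=1$, that lemma makes $D_f$ a limit of convex functions. ∎

## 3 The alternating minimization method

The following scheme contains Algorithms 4.1–4.4 of [7]. Ties may be broken arbitrarily.

**Algorithm 3.1 (The multiprojection algorithm)**

**Initialization:** Choose $x^0\in\Omega$.

**Iterative Step:** Given $x^k$, choose

$$z^{k+1}\in\operatorname{argmin}\{G(z,x^k)\mid z\in\mathcal C\},\qquad x^{k+1}\in\operatorname{argmin}\{G(z^{k+1},x)\mid x\in\Omega\}.\tag{3.1}$$

The first step consists of $I$ independent projections of $x^k$. By construction,

$$F(x^{k+1})\le G(z^{k+1},x^{k+1})\le G(z^{k+1},x^k)=F(x^k).\tag{3.2}$$

**Lemma 3.1** *Let $(\bar z,\bar x)$ be a cluster point of $\{(z^k,x^k)\}$. Then $G(\bar z,\bar x)=\lim F(x^k)$, the point $\bar z$ minimizes $G(\cdot,\bar x)$ on $\mathcal C$, and $\bar x$ minimizes $G(\bar z,\cdot)$ on $\Omega$.*

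**Proof:** The first claim follows from (3.2). For the others, pass to the limit in $F(x^k)\le G(z,x^k)$ and in $G(z^k,x^k)\le G(z^k,x)$. ∎

The next estimate is a known consequence of the theory of [10]; see also [14].

**Lemma 3.2** *If each $D_{f_i}$ is jointly convex and at most $\Delta$ on $K\times K$, then $F(x^k)\le F^*+IJ\Delta/k$ for $k\geq1$.*

**Proof:** Let $D(p,q)=\sum_{i,j}D_{f_i}(p_{ij},q_{ij})$, and identify $x$ with $(x,\dots,x)$. Algorithm 3.1 minimizes $D$ alternately in $p$ and in $q$. Here $(p^k,q^k)=(z^k,x^k)$ in the first-variable problem and $(p^k,q^k)=(x^k,z^{k+1})$ in the second. For an optimal pair $(p,q)$, the three-point and four-point properties [7, (8.5) and Lemma 3.3], the latter due to Eggermont and LaRiccia, state that

$$D(p,q^k)\ge D(p,p^{k+1})+D(p^{k+1},q^k),\qquad D(p,p^{k+1})+D(p,q)\ge D(p,q^{k+1}).$$

In both problems $D(p^{k+1},q^k)\ge F(x^{k+1})$, by (3.2). Hence

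$$F(x^{k+1})-F^*\le D(p,q^k)-D(p,q^{k+1}).$$

Sum these inequalities, and use the monotonicity of $F(x^k)$ and $D(p,q^0)\le IJ\Delta$. ∎

## 4 The main results

In statements about running time, $K$, the available Bregman functions and the accuracy parameters are fixed. The input consists of $J$ and rational linear descriptions of the sets. To *approximate $F^*$ within $r$* is to compute a number in $[F^*,rF^*]$.

### 4.1 The case in which the factor is at least the defect

Let $d=1$ and $K=[a,b]$. For a scalar Bregman function $g$, let $h=1/g''$ and let $\hat h$ be the least concave majorant of $h$ on $K$. It is continuous and positive, and $\hat h(t)=\sup\{\mathbb Eh(X)\mid\mathbb EX=t\}$. Therefore

$$\rho(g)=\max_{t\in K}\hat h(t)/h(t).\tag{4.1}$$

Extend $\hat h$ continuously by constants outside $K$, and define the Bregman function $\hat g$ by $\hat g''=1/\hat h$.

**Theorem 4.1** *Let $d=1$, let $F$ be the proximity function for $g_1,\dots,g_I$, and let $\rho=\max_i\rho(g_i)$. Let $\Delta$ bound all the $D_{g_i}$ on $K\times K$. If $\{x^k\}$ is generated by Algorithm 3.1 with $\hat g_1,\dots,\hat g_I$, then*

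$$F(x^k)\le\rho F^*+\rho IJ\Delta/k,\qquad k\ge1.\tag{4.2}$$

**Proof:** Since $\hat h_i$ is positive and concave, $v^2/\hat h_i(t)$ is convex in $(t,v)\in K\times R$. By (2.1), $D_{\hat g_i}$ is jointly convex on $K\times K$. By (2.1) and (4.1),

$$D_{\hat g_i}\le D_{g_i}\le\rho D_{\hat g_i}.\tag{4.3}$$

The proximity function $\hat F$ of the $\hat g_i$ thus satisfies $\hat F\le F\le\rho\hat F$. Apply Lemma 3.2 to $\hat F$. ∎

**Theorem 4.2** *Let $d$ be arbitrary. Fix a finite collection of Bregman functions and a number $r$ greater than all their defects. Given any number of rational polytopes $C_i\subseteq K^J$, functions $f_i$ from the collection, and a rational polytope $\Omega\subseteq K^J$, one can compute in polynomial time a point $x\in\Omega$ and a number in $[F(x),rF^*]$.*

**Proof:** Linear programming finds a point of $\Omega\cap\bigcap_iC_i$ if there is one, and then $F^*=0$.

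Otherwise, the minimum of $\max_{i,j}\|z_{ij}-x_j\|_\infty$ over $\mathcal C\times\Omega$ is the positive value of a linear program. Consequently $F^*\ge2^{-s}$, with $s$ polynomial in the input size. Take a rational $r'<r$ that still exceeds all the defects. Lemma 2.1 gives a convex $\tilde G$ with $\tilde G\le G\le r'\tilde G$.

The function $\tilde G$ has a polynomially bounded Lipschitz constant, and its values and subgradients at rational points are computable in polynomial time. The ellipsoid method minimizes such a function over a rational polytope in time polynomial in the input size and the number of digits required [11, Section 4.3]. We can therefore find a feasible $(z,x)$ with $\tilde G(z,x)\le(r/r')\min\tilde G$. Then $F(x)\le r'\tilde G(z,x)\le rF^*$. ∎

### 4.2 The case in which the factor is below the threshold

In this subsection $\Omega=K^J$. Fix $f_1,\dots,f_I$, with $I\ge2$, and a number $r$ with $1\le r<\gamma$.

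There is a finitely-valued $Z$ with $c(\mathbb EZ)>r\,\mathbb Ec(Z)$. By continuity we may take $Z$ uniformly distributed on a list $\zeta^1,\dots,\zeta^M$ of rational points of $\operatorname{int}K^I$, repetitions being allowed. Put $m=\mathbb EZ$, and choose rationals $\alpha,\beta$ with

$$\mathbb Ec(Z)<\alpha,\qquad r\alpha<\beta<c(m).\tag{4.4}$$

If $\beta<\beta'<c(m)$, then $c(\zeta)\ge\beta'-L\|\zeta-m\|^2$ on $K^I$ for some $L$. Hence there is $\delta>0$ such that, for every $n$ and all $z_{\cdot1},\dots,z_{\cdot n}\in K^I$,

$$\frac1n\sum_{j=1}^n\|z_{\cdot j}-m\|^2\le\delta\quad\Longrightarrow\quad\sum_{j=1}^nc(z_{\cdot j})\ge\beta n.\tag{4.5}$$

We construct sets for which it is hard to tell whether some feasible $z$ has its pixels distributed like $Z$, or every feasible $z$ has its pixels concentrated near $m$.

**Theorem 4.3** *For $1\le r<\gamma$ there is $\epsilon>0$ such that it is NP-hard to compute a number in $[F^*,rF^*+\epsilon J]$, given rational polytopes $C_i\subset\operatorname{int}K^J$. If $K$ is a rational polytope, the same holds for sets $C_i$ that are intersections of $K^J$ with affine subspaces.*

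*In particular, for two sets and one function $f$, approximating $F^*$ within any $r$ with $1\le r<\rho(f)$ is NP-hard.*

**Proof:** Apply Lemma 7.1 of Appendix A to a Boolean formula, with the above $M$ and a small $\delta'$. It gives linear equations in $y\in[0,1]^{n'}$ and linear maps $w_1,\dots,w_n$ into $R^M$. Let $J=n+n'\le2n$, and let $\chi$ be a rational affine parametrization by $[0,1]$ of a segment in $\operatorname{int}K$.

Let $C_i$ consist of the images $z_i$ given by

$$z_{ij}=\sum_{l=1}^Mw_j(y)_l\,\zeta_i^l\quad(j\le n),\qquad z_{i,n+j}=\chi(y_j)\quad(j\le n'),\tag{4.6}$$

as $y$ runs over the solutions. The last $n'$ pixels determine $y$, so $C_i$ has an explicit linear description. It lies in $\operatorname{int}K^J$, by part (i) of the lemma. If the equations have no solution, linear programming detects this and the formula is unsatisfiable. So we may assume that the $C_i$ are nonempty.

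If the formula is satisfiable, use the solution of part (ii) in every $C_i$. The last $n'$ pixels contribute zero to (2.4), and the first $n$ vectors $z_{\cdot j}$ run equally often through $\zeta^1,\dots,\zeta^M$. Hence $F^*\le\alpha n$.

If the formula is unsatisfiable, apply part (iii) to each $C_i$ separately. For sufficiently small $\delta'$, every $z\in\mathcal C$ satisfies the hypothesis of (4.5). Hence $F^*\ge\beta n$.

A number in $[F^*,rF^*+\epsilon J]$ distinguishes these cases when $2\epsilon<\beta-r\alpha$.

If $K$ is a rational polytope, let $\chi$ instead parametrize a full chord of $K$. The bounds $0\le y_j\le1$ then follow from membership in $K^J$, and all the other constraints are equations. The last assertion follows from Proposition 2.1. ∎

In image reconstruction the sets are often single hyperplanes. This does not lower the threshold.

**Theorem 4.4** *Let $K=[a,b]$ have rational endpoints, let every $f_i$ equal $g$, and let $1\le r<\rho(g)$. Approximating $F^*$ within $r$ is NP-hard when each $C_i$ is the intersection of $K^J$ with a hyperplane involving a bounded number of pixels. Here $I$ is part of the input and sets may be repeated.*

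**Proof:** The hyperplane on which two given pixels agree contributes to $F(x)$ the amount $\min_\xi[\Theta(\xi,p)+\Theta(\xi,q)]$, where $p,q$ are the values of $x$ at those pixels. This is the reduced distance $c(p,q)$ of two copies of $g$ in the problem with the variables interchanged. By Proposition 2.1 we can choose $\zeta^l\in K^2$ and $\alpha,\beta,\delta$ satisfying (4.4) and (4.5) for this $c$.

Apply Lemma 7.1 again. Use one image whose pixels are $p_j,q_j$ for $j\le n$, and $a+(b-a)y_j$ for $j\le n'$. Include each hyperplane $p_j=q_j$ once. Include $N$ copies of each equation of the lemma, and of each scalar equation in

$$(p_j,q_j)=\sum_lw_j(y)_l\,\zeta^l .$$

If the formula is satisfiable, part (ii) of the lemma gives $F^*\le\alpha n$.

Suppose it is unsatisfiable. The normals of the equations are uniformly bounded, so an equation violated by more than $\eta$ contributes at least $N\mu\eta^2$ to $F$, with $\mu>0$ a constant. Take $N=\lceil\beta n/(\mu\eta^2)\rceil$. Then any such violation forces $F(x)\ge\beta n$. If there is no such violation, and the constants $\delta',\eta$ are small enough, part (iii) and (4.5) give $F(x)\ge\sum_jc(p_j,q_j)\ge\beta n$. Thus $F^*\ge\beta n>r\alpha n$. ∎

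The next bound needs no complexity assumption. A *query* names an index $i$ and a differentiable function $\psi$ that is convex on $K^J$. The answer is some minimizer of $\psi$ on $C_i$. Queries include first-variable projections for any Bregman function whose zone contains $K^J$, separable or not. They also include second-variable projections for distances that are convex in that variable. Computation between queries is unrestricted.

**Theorem 4.5** *For $1\le r<\gamma$ there are $\epsilon,\kappa>0$ such that the following holds for all large $J$. Suppose a randomized method accesses the sets only by queries and, for all closed convex $C_i\subseteq K^J$, returns a number in $[F^*,rF^*+\epsilon J]$ with probability at least $2/3$. Then it makes at least $e^{\kappa J}/4$ queries in the worst case.*

**Proof:** Take $\epsilon<\beta-r\alpha$ and put

$$B_i=\Big\{z_i\in K^J\ \Big|\ \sum_j\|z_{ij}-m_i\|^2\le\delta J/I\Big\}.$$

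For these sets $F^*\ge\beta J$, by (4.5).

Let $W_{\cdot1},\dots,W_{\cdot J}$ be independent copies of $Z$, and put $C_i=\operatorname{conv}(B_i\cup\{W_i\})$. For these random sets $F^*\le\sum_jc(W_{\cdot j})$, which is at most $\alpha J$ with probability $1-o(1)$.

Fix the random choices of the method and a rule for answering queries on the $B_i$. This fixes its queries on that instance, at most $N$ in number, independently of $W$. If $y$ answers $(i,\psi)$, then $u=-\nabla\psi(y)$ satisfies $\langle u,y\rangle=\max_{B_i}\langle u,\cdot\rangle$. The same $y$ is a valid answer for $C_i$ unless $\langle u,W_i\rangle>\langle u,y\rangle$. By Lemma 8.1 of Appendix B, this has probability at most $e^{-\kappa J}$, where $\kappa=2\delta/(I\operatorname{diam}(K)^2)$.

Answer queries on the $C_i$ by the same points whenever they are valid. The two runs then coincide with probability at least $1-Ne^{-\kappa J}$. The output is at least $\beta J$ with probability at least $2/3$ in the first run, and with probability at most $1/3+o(1)$ in the second. Hence $Ne^{-\kappa J}\ge1/3-o(1)$. ∎

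For two sets and a scalar $g$, the transition at $\rho(g)$ is thus abrupt. With a fixed small error per pixel, the factor $\rho(g)$ needs a number of projections independent of $J$, while every smaller factor needs exponentially many.

### 4.3 The case in which the family of distances is prescribed

When the $f_i$ are different, $\gamma$ may be smaller than $\max_i\rho(f_i)$. We now show that the bounds of Theorems 4.3 and 4.5 are still sharp.

**Theorem 4.6** *Fix $f_1,\dots,f_I$, with $I\ge2$, and let $\Omega=K^J$.*

*(a) For every $\epsilon>0$ one can find an image $x$ and a number in $[F(x),\gamma F^*+\epsilon J]$. This takes polynomial time for rational polytopes, and a number of orthogonal projections independent of $J$ for general closed convex sets.*

*(b) If $c$ is convex and the $C_i$ lie in $\operatorname{int}K^J$, then the unmodified Algorithm 3.1 satisfies $F(x^k)\to F^*$. If $c$ is not convex, approximating $F^*$ for such sets is NP-hard within some factor greater than one.*

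**Proof:** (a) Since $c$ is continuous on a compact convex set, the supremum of its affine minorants at a point $\zeta$ equals $\inf\{\mathbb Ec(Z)\mid\mathbb EZ=\zeta\}$. This is at least $c(\zeta)/\gamma$. By compactness, the maximum $c_0$ of finitely many rational affine minorants satisfies

$$c_0\le c\le\gamma c_0+\epsilon/4 .$$

Find $z\in\mathcal C$ that minimizes $\sum_jc_0(z_{\cdot j})$ to within $\epsilon J/(4\gamma)$. For polytopes this is a linear program. In general, both the Lipschitz constant of this objective and the diameter of $\mathcal C$ are $O(\sqrt J)$, so $k$ projected subgradient steps achieve error $O(J/\sqrt k)$. By (2.4), $\sum_jc(z_{\cdot j})\le\gamma F^*+\epsilon J/2$.

By uniform continuity, a fixed finite table indexed by a fine grid on $K^I$ supplies, for each $z_{\cdot j}$, a pixel $x_j$ and a number between $\sum_i\Theta_i(z_{ij},x_j)$ and $c(z_{\cdot j})+\epsilon/2$. Return $x$ and the sum of these numbers.

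(b) Let $c$ be convex, put $\Phi(z)=\sum_jc(z_{\cdot j})$, and take $(\bar z,\bar x)$ from Lemma 3.1. Then $\Phi\le G(\cdot,\bar x)$, with equality at the interior point $\bar z$. Any subgradient of $\Phi$ at $\bar z$ must therefore equal $\nabla_zG(\bar z,\bar x)$. Since $\bar z$ minimizes $G(\cdot,\bar x)$ on $\mathcal C$,

$$\Phi(z)\ge\Phi(\bar z)+\langle\nabla_zG(\bar z,\bar x),z-\bar z\rangle\ge\Phi(\bar z),\qquad z\in\mathcal C.$$

Hence $\lim F(x^k)=\Phi(\bar z)=F^*$. If $c$ is not convex, then $\gamma>1$ and Theorem 4.3 applies. ∎

## 5 The unmodified multiprojection algorithm

We next measure what is lost by omitting the change of distances in Theorem 4.1. Let $d=1$, let every $f_i$ equal a $C^3$ function $g$, and let $h=1/g''$. For a random pair $(T,T^*)$ in $K^2$ put

$$U=\mathbb E\frac{h(T^*)}{h(T)},\qquad W=1+\frac12\,\mathbb E\frac{h'(T)(T^*-T)}{h(T)}.\tag{5.1}$$

Define $\sigma(g)=\sup U/W^2$ if $W$ is always positive, and $\sigma(g)=\infty$ otherwise. By Carathéodory's theorem, finitely-valued pairs suffice.

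**Theorem 5.1** *If $\sigma(g)<\infty$, then Algorithm 3.1 satisfies $\lim F(x^k)\le\sigma(g)F^*$. Conversely, for every $r$ with $0<r<\sigma(g)$ there is a first-variable problem with two line segments and $\Omega=K^J$ in which the algorithm has a fixed point $x$ with $F(x)>rF^*$.*

**Proof:** By (2.1), $G=\int v^2/h(t)\,d\nu$. Here $\nu$ is $(1-\tau)d\tau$ times counting measure in $(i,j)$, and $t,v$ depend linearly on $(z,x)$. Let $(t,v)$ correspond to a cluster point, with value $\bar G>0$, and let $(t^*,v^*)$ correspond to a global minimizer. By Lemma 3.1, the derivative of $G$ from the former toward the latter is nonnegative:

$$\int\Big(\frac{2v(v^*-v)}{h(t)}-\frac{v^2h'(t)(t^*-t)}{h(t)^2}\Big)d\nu\ge0 .$$

Compute $U$ and $W$ for $(t,t^*)$ under the probability measure $v^2d\nu/(h(t)\bar G)$. The last inequality and Cauchy–Schwarz give

$$\bar GW\le\int\frac{vv^*}{h(t)}\,d\nu\le(\bar GU)^{1/2}(F^*)^{1/2}.$$

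Hence $\bar G\le\sigma(g)F^*$.

For the converse, choose a pair and a number $s>\max(W,0)$ with $U/s^2>r$. By continuity, the pair may be taken uniform on a list $(t_j,t_j^*)$, $j\le M$, of interior points. Put

$$v_j=\sqrt{h(t_j)},\qquad v_j^*=\frac{s\,h(t_j^*)}{U\sqrt{h(t_j)}}.$$

Use $2M$ pixels, indexed by $(j,\pm)$. Let $C_1$ be the segment from $(t_j\pm\epsilon v_j)$ to $(t_j^*\pm\epsilon v_j^*)$, and let $C_2$ be the segment with the signs reversed. Let $x_{j,\pm}=t_j$.

At the initial endpoint of either segment, the derivative of the distance to $x$ along the segment is

$$\sum_{j,\pm}\big(g'(t_j\pm\epsilon v_j)-g'(t_j)\big)\big(t_j^*-t_j\pm\epsilon(v_j^*-v_j)\big)=2M\epsilon^2(s-W)+o(\epsilon^2).$$

This is positive for small $\epsilon$. By strict convexity in the first variable, the initial endpoints are the projections of $x$. The second step of (3.1) takes their arithmetic mean, which is $x$, so $x$ is a fixed point.

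Finally, $F(x)=2M\epsilon^2+o(\epsilon^2)$, whereas the image with pixels $t_j^*$ gives $F^*\le2M\epsilon^2s^2/U+o(\epsilon^2)$. ∎

## 6 The Itakura–Saito, LogDet and related distances

Write $KL(p,q)=p\log(p/q)+q-p$.

**Example 6.1** Let $g(t)=-\log t$ on $[a,b]\subset(0,\infty)$, so that $D_g$ is the Itakura–Saito distance. Then $h(t)=t^2$ and $\hat h(t)=(a+b)t-ab$. Their ratio is largest at $t=2ab/(a+b)$, and

$$\rho(g)=\frac{(a+b)^2}{4ab},\qquad D_{\hat g}(p,q)=\frac{KL(p-\theta,q-\theta)}{a+b},\qquad\theta=\frac{ab}{a+b}.\tag{6.1}$$

The optimal factor is therefore attained with a shifted Kullback–Leibler distance, of the kind used in [7] to impose lower bounds on pixels.

In (5.1) we have $U=\mathbb EY^2$ and $W=\mathbb EY$, where $Y=T^*/T\in[a/b,b/a]$. The same calculation gives $\sigma(g)=(a/b+b/a)^2/4$. For $b/a=10$, the unmodified algorithm has worst-case factor about $25.5$, and the modified one has factor $3.025$. No polynomial-time algorithm guarantees a smaller factor unless P = NP. Letting $b/a\to\infty$ shows that every constant factor is NP-hard when the range is unrestricted.

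**Example 6.2** Let $K$ be the set of symmetric matrices of a given order with eigenvalues in $[a,b]$, and let $f(X)=-\log\det X=\operatorname{tr}g(X)$. Put $\hat f=\operatorname{tr}\hat g$, with $\hat g$ and $\rho$ as in Example 6.1.

The functions $g-\hat g$ and $\rho\hat g-g$ are convex on $[a,b]$, so their trace functions are convex on $K$. Hence $D_{\hat f}\le D_f\le\rho D_{\hat f}$. Up to a positive multiple and affine terms, $D_{\hat f}$ is the quantum relative entropy of the matrices shifted by $\theta$, and this is jointly convex [15].

Thus $\rho(f)\le\rho$, by Corollary 2.1. Taking $X$ and $\lambda$ to be multiples of the identity in (1.3) gives equality. The defect of the LogDet distance is therefore $(a+b)^2/(4ab)$ for every matrix order, and the proof of Theorem 4.1 gives (4.2) for Algorithm 3.1 run with $\hat f$.

**Example 6.3** Let $g$ have zone $R$. A random variable can equal any given point with probability near one and still have any given mean. As $K$ increases to $R$, it follows that $\rho(g)$ increases to $\sup g''/\inf g''$.

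When this ratio is finite, (2.1) shows that a minimizer of the Euclidean proximity function already achieves it. Unless P = NP, no polynomial-time method for unrestricted ranges has a better worst-case factor than one that ignores $g$ and uses least squares.

**Example 6.4** Let $K\subset(0,1)$ and consider the first-variable problem for two sets. Use the Itakura–Saito distance for $C_1$ and the Fermi–Dirac distance for $C_2$. Then

$$c(p,q)=\min_{\xi\in K}\Big[\frac p\xi-\log\frac p\xi-1+KL(q,\xi)+KL(1-q,1-\xi)\Big].$$

The derivative in $\xi$ has the sign of $\xi(1+p-q)-p$. The minimizer is therefore $p/(1+p-q)$, which lies between $p$ and $q$. Substitution gives $c(p,q)=KL(q,p)$, which is convex.

So $\gamma=1$, and Algorithm 3.1 reaches the global minimum for all sets in $\operatorname{int}K^J$, although the first distance is not jointly convex. Using that distance for both sets makes the problem NP-hard.

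## 7 Appendix A: Linear systems from Label Cover

A Label Cover instance is a bipartite multigraph with edge set $E$, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $A$ of the vertices satisfies $e$ if $\pi_e(A(u))=A(v)$. We use the following consequence of the PCP theorem [2] and parallel repetition [18].

*For every $\delta_0>0$ there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas to Label Cover instances over $\Sigma$ with these properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\delta_0$ of the edges.*

Let $e_1,\dots,e_M$ be the unit vectors of $R^M$ and $\bar e$ their mean.

**Lemma 7.1** *Fix $M\ge2$ and $\delta'>0$. There are $\eta>0$ and a polynomial-time map that sends a 3-CNF formula to linear equations in $y\in[0,1]^{n'}$ and linear maps $w_1,\dots,w_n:R^{n'}\to R^M$, with $n'\le n$. Each equation and each $w_j$ involves a bounded number of unknowns, with coefficients in $\{0,\pm1\}$. Moreover:*

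*(i) For every solution $y$, each $w_j(y)$ is a probability vector.*

*(ii) If the formula is satisfiable, there is a solution for which each $e_l$ occurs exactly $n/M$ times among the $w_j(y)$.*

*(iii) If it is unsatisfiable, every $y\in[0,1]^{n'}$ that satisfies each equation to within $\eta$ has $\frac1n\sum_j\|w_j(y)-\bar e\|^2\le\delta'$.*

**Proof:** Choose $\delta_0>0$ and $0<\eta\le1/2$ with $2(\delta_0+3\eta)+2\eta^2\le\delta'$. Form the Label Cover instance and delete its isolated vertices. Introduce an unknown $y_{u,a}$ for each vertex $u$ and label $a$. For all vertices, all edges $e=(u,v)$ and all $b\in\Sigma$, impose

$$\sum_ay_{u,a}=1,\qquad\sum_{a:\,\pi_e(a)=b}y_{u,a}=y_{v,b}.\tag{7.1}$$

The indices $j$ are the pairs $(e,\phi)$, where $e=(u,v)\in E$ and $\phi:\Sigma\to\{1,\dots,M\}$ is arbitrary. Put

$$w_{(e,\phi)}(y)=\sum_by_{v,b}\,e_{\phi(b)}.$$

Then $n'\le2|E||\Sigma|\le|E|M^{|\Sigma|}=n$, and (i) is immediate.

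For (ii), let $y$ be the indicator of a labeling $A$ that satisfies all edges. Then $w_{(e,\phi)}(y)=e_{\phi(A(v))}$, which is equidistributed as $\phi$ varies.

For (iii), normalize each $y_u$ to a probability vector $y_u'$, so that $\|y_u'-y_u\|_1\le\eta$. The vector $y'$ satisfies the second equations of (7.1) to within $3\eta$. Label the vertices independently according to $y'$. The edge $e=(u,v)$ is satisfied with probability

$$\sum_by'_{v,b}\sum_{a:\,\pi_e(a)=b}y'_{u,a}\ \ge\ \|y_v'\|^2-3\eta .$$

The mean of $\|y_v'\|^2$ over the edges is therefore at most $\delta_0+3\eta$.

For uniformly random $\phi$, the vectors $e_{\phi(b)}-\bar e$ are independent, have mean zero and have norm at most one. Hence

$$\mathbb E_\phi\|w_{(e,\phi)}(y')-\bar e\|^2\le\|y_v'\|^2 .$$

Since $\|w_j(y)-w_j(y')\|\le\eta$, the average in (iii) is at most $2(\delta_0+3\eta)+2\eta^2$. ∎

## 8 Appendix B: Hiding a point from projections

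**Lemma 8.1** *Let $W=(W_1,\dots,W_J)$ have independent components in $K$, each with mean $m\in\operatorname{int}K$. For $\delta>0$ let $B=\{z\in K^J\mid\sum_j\|z_j-m\|^2\le\delta J\}$. Then, for every fixed $u\in R^{dJ}$,*

$$\Pr\Big(\langle u,W\rangle>\max_{z\in B}\langle u,z\rangle\Big)\le\exp\big(-2\delta J/\operatorname{diam}(K)^2\big).$$

**Proof:** Translate so that $m=0$. The set $B$ is the intersection of $K^J$ with a ball, and their interiors meet. Its support function is therefore the infimal convolution of their support functions, and the infimum is attained [19, Corollary 16.4.1]. That is, $u=u'+u''$ with

$$\max_{z\in B}\langle u,z\rangle=\max_{z\in K^J}\langle u',z\rangle+\sqrt{\delta J}\,\|u''\| .$$

Since $W\in K^J$, the event in question implies $\langle u'',W\rangle>\sqrt{\delta J}\,\|u''\|$. This is impossible if $u''=0$. Otherwise, the terms $\langle u_j'',W_j\rangle$ are independent, have mean zero, and lie in intervals of length at most $\|u_j''\|\operatorname{diam}(K)$. Hoeffding's inequality gives the stated bound. ∎
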